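# The Price of Private Costs in Sampling Fresh Information on Any Road Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** Content providers pay drivers to sample road links and control the age of information (AoI), but they cannot see the drivers' travel costs. We determine how much this ignorance costs. The benchmark is a planner who sees each arriving driver's costs, dictates his route and pays only his cost. Routes may overlap. Each driver appears once, with an arbitrary vector of route costs drawn independently from a known distribution. For i.i.d. traffic, we prove that posted route rewards bring long-run AoI plus payments within a factor $\kappa_1\approx1.3995$ of the planner, on every network and for both average and maximum AoI. For average AoI no mechanism has a better guarantee, and for maximum AoI none beats $1.37$. With two-state Markov arrivals on $N$ parallel paths, the factor is at most $\kappa_1+O(N^{-1/2})$. For arbitrary observable traffic, the worst-case factor is exactly $\kappa_2\approx1.662$ for weighted average AoI, but it is $\Theta(\log N/\log\log N)$ for maximum AoI over $N$ links. Finally, for weighted average AoI with i.i.d. traffic, unit delays and a finite horizon, rewards on single links achieve $\kappa_3+\varepsilon$, where $\kappa_3\approx2.438$, after polynomially many trial offers. No polynomial-time pricing policy guarantees a factor below $\kappa_3$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

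## I. Introduction

Map and review platforms rely on passing drivers to report on roads that they cannot monitor themselves. A driver makes a detour only if the reward covers his cost, and only he knows that cost. A low reward therefore leaves the data stale, while a high one overpays drivers who would have helped for less. Li and Duan [1] formulated this trade-off as an online pricing problem. They named two obstacles, incomplete information and dimensionality. This paper measures the loss due to the first, and the further loss that computation forces.

AoI was introduced in [2], and many scheduling policies have been designed to minimize it. For example, [3] gives constant-factor policies for broadcast networks, and [4] treats symmetric penalties such as average and maximum AoI. However, these works assume that the sources obey the scheduler.

Other works pay for updates. Wang and Duan [5] price a single location. The model of [1] has parallel paths and one private number per driver. Zhang et al. [6] derive optimal mechanisms for sources with scalar private costs, and [7] recruits heterogeneous vehicles to update a map. However, to our knowledge, no earlier result bounds the gap to the full-information optimum on general networks, or finds its worst case even on parallel paths.

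The closest results concern static procurement. Anari, Goel and Nikzad [8] show that a buyer with a budget can obtain exactly a $1-1/e$ fraction of the full-information value in a large market with scalar costs. Posted prices are studied in [9], and multidimensional costs in [10]. However, the buyer in these works values a final set of items, whereas AoI depends on the order and timing of samples.

We need to overcome two technical challenges.

- *Multidimensional private costs.* Drivers differ in origin, destination and preferences, so the single-parameter theory used in [1] and [6] does not apply.
- *Preserving a schedule.* Matching the planner's sampling rates is not enough. Independent sampling at the right rates can double the average AoI, and it can multiply the maximum AoI by order $\log N$.

Our contributions are as follows.

- *Emulation of any scheduler by posted prices.* Under i.i.d. traffic, posted menus can reproduce the exact law of any planner's route sequence on a slowed clock. This gives the sharp factor $\kappa_1$. It extends, with a lower-order loss, to the Markov arrivals of [1].
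- *Tight bounds for arbitrary traffic.* When a missed driver cannot be replaced, average and maximum AoI behave differently. Both lower bounds hold against all adaptive mechanisms.
- *The exact polynomial-time threshold.* For i.i.d. traffic and unit delays, we give link rewards for weighted average AoI that need no model of the costs. We also prove matching hardness. Total AoI was left as future work in [1].

| Traffic | AoI metric | Worst-case ratio to the planner |
|---|---|---|
| i.i.d. | weighted average | $\kappa_1\approx1.3995$ |
| i.i.d. | maximum | between $1.37$ and $\kappa_1$ |
| fixed two-state chain, parallel paths | average or maximum | at most $\kappa_1+O(N^{-1/2})$ |
| arbitrary | weighted average | $\kappa_2\approx1.662$ |
| arbitrary | maximum | $\Theta(\log N/\log\log N)$ |
| i.i.d., with unit delays, finite horizon and polynomial time | weighted average | $\kappa_3\approx2.438$ if $\mathrm{NP}\not\subseteq\mathrm{BPP}$ |

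Section II gives the model, and Section III studies a single driver. Sections IV and V treat i.i.d., Markov and arbitrary traffic, with no claim about running time. Section VI treats efficient policies, and Section VII concludes.

## II. System Model and Problem Formulation

### A. Network and AoI model

There are $N$ monitored links and a finite set of routes, including a null route $\emptyset$ that samples nothing. Route $P$ reports on link $i$ with delay $D_{P,i}\in\{1,2,\dots\}\cup\{\infty\}$. We write $i\in P$ if this delay is finite. Any family of link sets occurs in some road network: place the links in series and give each an unmonitored bypass.

Let $P_t$ be the route taken in slot $t=0,1,\dots$. The foreseen AoI starts fresh at $A_i(0)=1$ and obeys $A_i(t+1)=\min\{A_i(t)+1,D_{P_t,i}\}$. Equivalently,

$$A_i(t)=\min\Big\{t+1,\ \min_{u<t}\big(D_{P_u,i}+t-1-u\big)\Big\}.\tag{1}$$

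An *AoI metric* is a function $g(a)=\int_0^\infty\phi(\{i:a_i>u\})\,du$, where $\phi$ is a monotone set function equal to $0$ on the empty set and $1$ on the full set. Examples are the maximum AoI and the weighted average $\sum_iw_ia_i$ with $w_i\ge0$ and $\sum_iw_i=1$. If $a$ has positive integer entries and $h$ is nondecreasing with $h(0)=0$, then

$$g\big(h(a_1),\dots,h(a_N)\big)=\sum_{k\ge1}\big(h(k)-h(k-1)\big)\,\phi(\{i:a_i\ge k\}).\tag{2}$$

If link $i$ is sampled $n$ times in the first $T$ slots, these slots split into at most $n+1$ runs in which its age rises by one per slot. Hence

$$\sum_{t<T}A_i(t)\ge\frac{T^2}{2(n+1)}+\frac T2.\tag{3}$$

### B. Drivers' arrivals and costs

A driver's *type* $c$ assigns to each route a cost $c(P)\in[0,c_{\max}]\cup\{\infty\}$, with $c(\emptyset)=0$. Costs are measured in AoI units, and $c_{\max}$ is arbitrary. An empty slot is the type whose non-null routes all cost $\infty$.

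Traffic is described by an exogenous signal process $s_t$ with countably many values. The signal is observed at the start of each slot. Given the signal process, the types are independent, and $c_t$ has a known law $F_{s_t}$. We consider three cases.

- **I.i.d. traffic:** the signal is constant.
- **Markov arrivals:** $s_t\in\{0,1\}$ is an irreducible Markov chain, and $s_t=0$ means an empty slot.
- **Arbitrary traffic:** the signal process is unrestricted.

In a *parallel network*, each non-null route is a single link. The model of [1] is a parallel network with Markov arrivals, maximum AoI and costs $xD_i$ for a private scalar $x$. There the arrival is seen only after pricing. This changes nothing, because an offer has no effect in an empty slot.

### C. Pricing policies and the benchmark

A *posted policy* announces a menu $p$ of nonnegative route rewards in each slot, with $p(\emptyset)=0$. The menu may be random and may depend on the past. The driver takes a route maximizing $p(P)-c(P)$, with ties broken by a fixed rule, and the provider sees this route.

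A *mechanism* may offer any history-dependent game, including lotteries. Each driver appears once, maximizes expected payment minus cost, and may walk away.

A *planner* sees the present and past types and signals. It chooses a route of finite cost and pays exactly that cost.

For any policy $\pi$, let $H_T(\pi)=\mathbb E\sum_{t<T}g(A(t))$, and let $C_T(\pi)$ be the expected payment in these slots. Put

$$J_T=H_T+C_T,\qquad J=\limsup_{T\to\infty}J_T/T.$$

The infima of $J$ over planners, mechanisms and posted policies satisfy $1\le J^*\le J^{\rm mech}\le J^{\rm post}$.

## III. Structural Properties of Pricing a Single Driver

For $\beta>0$, define

$$\alpha(\beta)=\frac1{\beta(1-e^{-1/\beta})}.$$

Since $1/\alpha(\beta)=\int_0^1e^{-u/\beta}du$, this function decreases from $\infty$ to $1$, and $1/\alpha(\beta)>1-1/\beta$. Our constants are the unique solutions of

$$\kappa_1=\alpha(\kappa_1),\qquad\kappa_2=2\alpha(\kappa_2)-1,\qquad\kappa_3=2\alpha(\kappa_3).$$

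We start from a known way to randomize prices. For $\beta=1$ and one non-null route, the next inequality is essentially Lemma 3 of [8]. The same distribution appears for random linear contracts in [11].

**Proposition 1.** *Let $\theta=1-e^{-U/\beta}$ with $U$ uniform on $[0,1]$. Let $v$ be any menu, and let $P_\theta$ be the choice of type $c$ from the menu $\theta v$. For every route $Q$,*

$$\mathbb E\big[(1-\theta)v(P_\theta)\big]\ge v(Q)/\alpha(\beta)-\beta c(Q).$$

*Proof.* The density of $\theta$ is $\beta/(1-\theta)$ on $[0,\bar\theta]$, where $\bar\theta=1-e^{-1/\beta}$. The utility $u(\theta)=\max_P\{\theta v(P)-c(P)\}$ is piecewise linear, with $u(0)=0$ and $u'(\theta)=v(P_\theta)$ away from its breakpoints. So the expectation equals $\beta u(\bar\theta)\ge\beta(\bar\theta v(Q)-c(Q))$. ∎

We now turn this scalar inequality into control of the whole distribution of routes. The separation step follows the pattern of [12], [13].

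**Proposition 2.** *Let a type $c\sim F$ and a route $Q$ have any joint law. Put $q_P=\Pr(Q=P)$ and suppose $C=\mathbb E\,c(Q)<\infty$. Fix $\alpha>\alpha(\beta)$ and $\varepsilon>0$. There is a random menu with expected payment at most $\beta C+\varepsilon$ under $F$. From the driver's choice and private coins, the provider can form a pair $(\xi,\hat P)$ such that:*

1. *$\xi$ is Bernoulli$(1/\alpha)$, $\hat P$ has law $q$, and the two are independent;*
2. *if $\xi=1$ and $\hat P\ne\emptyset$, the driver really takes $\hat P$.*

*Proof.* For a menu $p$, let $y(p)$ list the probabilities of the non-null choices, and let $m(p)$ be the expected payment. Let $\mathcal K$ be the convex hull of all pairs $(y,m)$ with $y\le y(p)$ and $m\ge m(p)$ for some $p$.

Suppose that $(q/\alpha(\beta),\beta C)$ is outside the closure of $\mathcal K$. Separation gives $(v,\gamma)$ with

$$\sup_{(y,m)\in\mathcal K}(v\cdot y-\gamma m)<v\cdot q/\alpha(\beta)-\gamma\beta C.$$

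The supremum is finite, so $v\ge0$ and $\gamma\ge0$. Since $m\ge0$ on $\mathcal K$, a small increase in $\gamma$ preserves the inequality. We may therefore rescale to $\gamma=1$. But Proposition 1, averaged over $(c,Q)$, gives

$$\mathbb E_\theta[v\cdot y(\theta v)-m(\theta v)]\ge v\cdot q/\alpha(\beta)-\beta C,$$

which is a contradiction. As $\alpha>\alpha(\beta)$, some finite lottery over menus thus has choice probabilities $y\ge q/\alpha$ and payment at most $\beta C+\varepsilon$.

When the driver takes $P\neq\emptyset$, output $(1,P)$ with probability $q_P/(\alpha y_P)$. This uses total probability $(1-q_\emptyset)/\alpha$. From the remaining probability, assign $q_\emptyset/\alpha$ to the output $(1,\emptyset)$. Otherwise set $\xi=0$ and draw $\hat P\sim q$ afresh. ∎

The provider thus succeeds with probability $1/\alpha$, and success is independent of which route the planner wanted.

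For lower bounds we use the hard distribution of [8] with a free parameter, together with Myerson's payment argument [14]. Call a driver *$(r_0,S)$-hard* if all non-null routes available to him cost $Sx$, where $x=(1-r_0/U)^+$ and $U$ is uniform on $[0,1]$. His mean cost is $\bar c=S(1-r_0+r_0\ln r_0)$.

**Proposition 3.** *Any mechanism pays a hard driver in expectation at least*

$$S\Pr(P\ne\emptyset,\ x>0)\ \ge\ S\big(\Pr(P\ne\emptyset)-r_0\big).\tag{4}$$

*Moreover, if $r_0=e^{-1/\beta}$ and $S=\alpha(\beta)^2L$ with $L>0$, then*

$$L/r+S(r-r_0)\ge\alpha(\beta)L+\beta\bar c\qquad\text{for all }r>0.\tag{5}$$

*Proof.* Let $a(x)$ be the sampling probability of type $x$, and let $u(x)\ge0$ be his utility. He can imitate any type $x'$, so $u(x)\ge u(x')+S(x'-x)a(x')$. It follows that $u(x)\ge S\int_x^{1-r_0}a(z)\,dz$.

On $(0,1-r_0)$, the distribution function $r_0/(1-z)$ equals $1-z$ times the density. Hence $\mathbb Eu(x)\ge S\,\mathbb E[(1-x)a(x);x>0]$. Adding the expected cost $S\,\mathbb E[xa(x)]$ gives (4).

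For (5), note that $\beta\bar c=\alpha(\beta)L-Sr_0$ and $L/r+Sr\ge2\alpha(\beta)L$. ∎

## IV. Online Pricing for I.I.D. and Markov Arrivals

### A. Emulating a planner on a slow clock

Fix a planner $\pi$. Condition on a history $\eta=(s_0,P_0,\dots,P_{t-1},s_t)$ of positive probability. The type $c_t$ still has law $F_{s_t}$, so Proposition 2 applies to the conditional law of $(c_t,P_t)$. Call the resulting random menu the *offer at $\eta$*.

> **Algorithm 1 (slow-clock emulation).** Start with an empty virtual history $\eta$. In each slot:
> 1. Post the offer at $\eta$ and form $(\xi,\hat P)$.
> 2. If $\xi=1$, call the slot a *tick* and append $\hat P$ to $\eta$. Otherwise leave $\eta$ unchanged.

**Theorem 1.** *Consider i.i.d. traffic, any network and any AoI metric. For every planner, every $\alpha>\alpha(\beta)$ and every $\varepsilon>0$, Algorithm 1 has long-run AoI at most $\alpha$ times the planner's. Its long-run payment is at most $\beta$ times the planner's, plus $\varepsilon$. Moreover,*

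$$J^{\rm post}\le\kappa_1J^*.$$

*Neither the curve $\alpha(\beta)$ nor the constant $\kappa_1$ can be improved by any mechanism, even for average AoI on parallel networks with scalar costs.*

*Proof.* By Proposition 2, the $\xi_t$ are i.i.d. The virtual route sequence $\hat P_0,\hat P_1,\dots$ is independent of them and has the planner's law. Let $\hat A(n)$ be the ages that it generates, and put $Z_t=\sum_{u<t}\xi_u$.

Suppose $Z_t=n$, with ticks $\tau_0<\dots<\tau_{n-1}$, and set $\tau_{-1}=-1$. Define $h(0)=0$ and $h(k)=t-\tau_{n-k}$ for $1\le k\le n+1$. Every increment of $h$ is at least one. We claim that

$$A_i(t)\le h(\hat A_i(n)).$$

If $\hat A_i(n)=n+1$, this says $A_i(t)\le t+1$. Otherwise (1) gives $\hat A_i(n)=D+n-1-j$, where $D=D_{\hat P_j,i}$ for some $j<n$. That route was really taken in slot $\tau_j$, so

$$A_i(t)\le D-1+h(n-j)\le h(D-1+n-j).$$

This proves the claim.

Given $Z_t=n$, the ticks form a uniform $n$-subset of $\{0,\dots,t-1\}$. Each increment of $h$ therefore has mean $(t+1)/(n+1)$. By (2) and independence,

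$$\mathbb Eg(A(t))\le\sum_n\Pr(Z_t=n)\frac{t+1}{n+1}\,\mathbb Eg(\hat A(n))=\alpha\sum_n\Pr(Z_{t+1}=n+1)\,\mathbb Eg(\hat A(n)).$$

The $(n+1)$-st tick falls in slot $t$ with probability $\Pr(Z_t=n)/\alpha$. Hence

$$\sum_{t<T}\Pr(Z_t=n)=\alpha\Pr(Z_T>n),$$

$$\sum_{t<T}\Pr(Z_{t+1}=n+1)=\alpha\Pr(Z_{T+1}>n+1)\le\alpha\Pr(Z_T>n).$$

Given $Z_t=n$, the expected payment in slot $t$ is at most $\varepsilon$ plus $\beta$ times the planner's expected payment in slot $n$. Summing over $t$, Algorithm 1 satisfies

$$H_T\le\alpha^2\,\mathbb EH_{Z_T}(\pi),\qquad C_T\le\alpha\beta\,\mathbb EC_{Z_T}(\pi)+\varepsilon T.\tag{6}$$

Since $\mathbb EZ_T=T/\alpha$, the two long-run bounds follow. Taking $\alpha=\beta>\kappa_1$ and adding the two parts of (6) gives $J\le\beta J(\pi)+\varepsilon$. Thus $J^{\rm post}\le\kappa_1J^*$.

For tightness, take $N$ parallel paths with unit delays and equal weights. Let a hard driver arrive in every slot, with the parameters of (5) and $L=N/2$. Round robin gives the planner AoI $L+\frac12$ and payment $\bar c$.

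Suppose a mechanism samples in an expected fraction $r$ of the first $T$ slots. By (3) and Jensen's inequality, $H_T/T\ge L/(r+N/T)$. Then (4) and (5) give

$$J_T/T\ge\alpha(\beta)L+\beta\bar c-SN/T.$$

So a long-run payment of at most $\beta\bar c$ forces AoI at least $\alpha(\beta)L$. For $\beta=\kappa_1$ we get $J^{\rm mech}\ge\kappa_1(L+\bar c)$. Now let $N\to\infty$. ∎

Theorem 1 shows that hidden costs add less than 40% to the optimal total cost, however large the network and however varied the drivers. At equal budgets, the AoI factor is $\alpha(1)=e/(e-1)$.

**Corollary 1.** *Under i.i.d. traffic and from the fresh start, the best posted value for any finite horizon and any discount factor is at most $\kappa_1^2<1.96$ times the planner's optimum.*

*Proof.* Use $Z_T\le T$ in (6). The resulting bound holds for all $T$ at once, and a discounted sum is a nonnegative combination of partial sums. ∎

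For the maximum AoI used in [1], the constant is close to optimal.

**Proposition 4.** *For maximum AoI, there are parallel networks with i.i.d. traffic and scalar costs on which $J^{\rm mech}>1.37J^*$.*

*Proof.* Take $N=mn$ paths with unit delays and a $(\frac12,2N)$-hard driver in every slot. Round robin gives $J^*\le(2-\ln2)N$.

Fix a mechanism. Call a slot a *hit* if $x=0$ or a sample is taken. Cut the first $T$ slots into blocks that each end at their $n$-th hit, and let $k$ be the number of complete blocks. By (4), $C_T\ge2N\,\mathbb E[kn]-NT$.

Fix $b>2$. Let $G_j\in[n,bn]$ be the length of block $j$, truncated at $bn$. Write $T'=\sum_jG_j=knz$, where $z\in[1,b]$. A block lasts no longer than the wait for $n$ zero-cost drivers, and the expected excess of this wait over $bn$ is $o(n)$. Hence $\liminf_T\mathbb ET'/T\to1$ as $n\to\infty$.

If slots $u\le t$ lie in blocks whose indices differ by less than $m$, then $u,\dots,t-1$ contain fewer than $N$ samples. In that case $\max_iA_i(t)\ge t-u+1$. Counting such pairs gives

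$$\sum_{t<T}\max_iA_i(t)\ge\frac12\sum_{|j-l|<m}G_jG_l.$$

Wrapping the indices cyclically changes this by an amount bounded independently of $T$. The resulting circulant matrix has eigenvalue $2m-1$ on constant vectors. Its other eigenvalues have the form $\sin((2m-1)\omega)/\sin\omega$. They exceed $-0.44m$ for large $m$, because $\min_u(\sin u)/u>-0.218$.

The empirical variance of the $G_j$ is at most $n^2(z-1)(b-z)$. Therefore

$$J_T\ge N\,\mathbb E\Big[T'\Big(\big(1-\tfrac1{2m}\big)z-0.22\,\frac{(z-1)(b-z)}z+\frac2z\Big)\Big]-NT-O(1).$$

As $m\to\infty$ and $b\downarrow2$, the inner bracket tends uniformly to $1.22z+2.44/z-0.66$, which is at least $2.44\sqrt2-0.66$. Finally, $(2.44\sqrt2-1.66)/(2-\ln2)>1.37$. ∎

### B. Markov arrivals

**Theorem 2.** *Under Markov arrivals, for any network and any AoI metric,*

$$J^{\rm post}\le\kappa_1J^*+K\sqrt{J^*},$$

*where $K$ depends only on the arrival chain. For maximum or equally weighted average AoI on $N$ parallel paths, $J^{\rm post}/J^*\le\kappa_1+K\sqrt{2/N}$.*

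*Proof.* Take $\alpha=\beta\in(\kappa_1,2]$. The provider privately simulates a copy of the chain, with arrival slots $u_0<u_1<\cdots$. To each real driver it posts the offer for the next unserved virtual arrival, and it advances on a tick. Let $\tau_0<\tau_1<\cdots$ be the ticks.

The virtual run has the planner's law. Its gaps $X_n=u_{n+1}-u_n$ are i.i.d. with some mean $\mu$. The gaps $Y_n=\tau_{n+1}-\tau_n$ are i.i.d. with mean $\alpha\mu$, and the ticks are independent of the virtual run. Both gap laws have exponential tails.

Fix $\delta\in(0,1]$, and put $\gamma=\alpha+\delta$ and

$$W_n=\max_{0\le l\le n}\sum_{j=l}^{n-1}(Y_j-\gamma X_j).$$

Kingman's bound [15] says that a random walk with drift $-d<0$ and step variance $\sigma^2$ has expected supremum at most $\sigma^2/(2d)$. Thus $\mathbb EW_n\le K_1/\delta$. Here $K_1$, and $K$ below, depend only on the chain.

Let $V_n=\hat A(u_n+1)$. Comparing the terms of (1) gives $A_i(\tau_n+1)\le\gamma V_{n,i}+W_n+\tau_0$. By (2), the real AoI summed over $(\tau_n,\tau_{n+1}]$ is at most $Y_n(\gamma g(V_n)+W_n+\tau_0+Y_n)$. Its mean is at most $\alpha\mu(\gamma\,\mathbb Eg(V_n)+K/\delta)$.

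The virtual AoI summed over $(u_n,u_{n+1}]$ is at least $X_ng(V_n)$. This has mean $\mu\,\mathbb Eg(V_n)$, because the planner does not foresee $X_n$. Also, each virtual arrival receives $\alpha$ offers on average. So the expected real cost through slot $\tau_M$ is at most

$$\alpha\gamma\cdot(\text{planner's expected cost through slot }u_M)+\alpha\mu M(K/\delta+\varepsilon)+O(1).$$

Fix $\zeta>0$ and take $M=\lceil(1+\zeta)T/(\alpha\mu)\rceil$. The events $\tau_M<T$ and $u_M>(1+\zeta)\mu M$ have exponentially small probability. The cost of slot $t$, in expectation given the past, is $O(t+1)$, so these events contribute $o(1)$. Letting $T\to\infty$ and then $\zeta\to0$ gives

$$J\le(\alpha+\delta)J(\pi)+K/\delta+\varepsilon.$$

Take $\delta=1/\sqrt{J^*}$ and let $\alpha\downarrow\kappa_1$. On parallel paths, (3) gives $J^*\ge N/2$. ∎

## V. Generalization to Arbitrary Traffic

Under arbitrary traffic the provider cannot wait for a similar driver, so it must follow the planner in real time. The *shadow policy* modifies Algorithm 1: it records the real signals in $\eta$ and appends $\hat P$ in every slot, whatever the value of $\xi$.

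By Proposition 2, the virtual run has the planner's law, and the $\xi_t$ are i.i.d. and independent of it. Hence $C_T\le\beta C_T(\pi)+\varepsilon T$. Each virtual sample is really taken unless $\xi_t=0$, which has probability $f=1-1/\alpha$.

### A. Weighted average AoI

**Theorem 3.** *For weighted average AoI, arbitrary traffic and any network, $J^{\rm post}\le\kappa_2J^*$. The same factor holds for every finite horizon and discount factor. The supremum of $J^{\rm mech}/J^*$ equals $\kappa_2$, even with periodic traffic and scalar costs.*

*Proof.* **Upper bound.** Fix a link, a horizon $T$ and the virtual run. Put $\Sigma=\sum_{t<T}\hat A(t)$. Let $t_1<\dots<t_k$ be the slots $t<T-1$ with a positive drop $\hat A(t)+1-\hat A(t+1)$, and call these drops $d_1,\dots,d_k$. Put $G_j=t_{j+1}-t_j$, with $t_{k+1}=T-1$.

The virtual age rises throughout $(t_j,t_{j+1}]$, so $\sum_jG_j^2\le2\Sigma$. Next consider the nonnegative potential $\hat A(\hat A-1)/2$, which starts at zero. Aging in slot $t$ raises it by $\hat A(t)$, and a drop $d$ lowers it by at least $d^2/2$. Hence $\sum_jd_j^2\le2\Sigma$.

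The excess $(A-\hat A)^+$ does not grow between drops. At $t_j$ it becomes zero if $\xi=1$, and otherwise it grows by at most $d_j$. With $d_j=0$ for $j\le0$, Cauchy–Schwarz bounds the expected total excess by

$$\sum_{l\ge1}f^l\sum_jG_jd_{j-l+1}\le2(\alpha-1)\Sigma.$$

So $H_T\le(2\alpha-1)H_T(\pi)$ for every $T$. Take $\beta>\kappa_2$ and $\alpha=(\beta+1)/2$. Discounting is handled as in Corollary 1.

**Lower bound.** A mechanism could space out the slots that it misses. We defeat this with links on many time scales.

Fix an integer $M\ge2$ and put $b_\ell=M^{2\ell}$. At level $\ell$, divide time into *cells* of $b_\ell$ slots, *rounds* of $M$ cells, and *frames* of $M$ rounds. A frame is then a cell of the next level. Write $L_\ell=Mb_\ell$ for the round length.

For $0\le\ell<M$, create one link for each tuple $(j;o_1,\dots,o_M)$ with $1\le j\le M$ and $1\le o_n\le b_\ell$. In round $n$ of every frame, this link is *visited* in slot $o_n$ of cell $j$. The links of level $\ell$ share total weight $1/(ML_\ell)$ equally. Rescaling weights and costs together restores $\sum_iw_i=1$.

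The driver in slot $t$ has one non-null route. It consists of the links visited in that slot, with unit delays. He is hard, with the parameters of (5) for $\beta=\kappa_2$ and $L=1$. Consecutive visits to a link are more than $L_\ell-b_\ell$ and less than $L_\ell+b_\ell$ slots apart. Sampling in every slot therefore gives

$$J^*\le\tfrac12(1+1/M)+\bar c.$$

Let $T$ be a multiple of $b_M$, and consider any outcome of any mechanism. Put $z_t=1$ if slot $t$ has no sample, and $z_t=0$ otherwise. Let $\bar z$ be the mean of $z$, and let $z^{(\ell)}_t$ be its mean over the level-$\ell$ cell containing $t$.

Under the uniform measure on slots, the differences $z^{(\ell)}-z^{(\ell+1)}$ are orthogonal. So $\Delta_\ell=\|z^{(\ell)}-z^{(\ell+1)}\|_1$ satisfies $\sum_\ell\Delta_\ell^2\le1$, and hence $\frac1M\sum_\ell\Delta_\ell\le M^{-1/2}$.

Fix $K<M$ and a level-$\ell$ link with visits $\tau_1<\tau_2<\cdots$. If its last $k$ visits were missed, its age has grown by at least $k(L_\ell-b_\ell)$. For $n>K$, its age summed over $(\tau_n,\tau_{n+1}]$ is therefore at least

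$$(L_\ell-b_\ell)^2\Big(\frac12+\sum_{k=1}^Kz_{\tau_n}z_{\tau_{n-1}}\cdots z_{\tau_{n-k+1}}\Big).$$

Now average over the rounds and the links of this level. Discard the $k$-fold products that cross a frame boundary, which form at most a fraction $k/M$. The offsets $o_n$ vary independently, so each remaining product averages to a product of $k$ cell means. Replacing these by the frame mean loses at most $k\Delta_\ell$ on average. By Jensen's inequality, the average $k$-fold product is at least $\bar z^k-k/M-k\Delta_\ell$.

Sum over the levels, take expectations, and put $r=1-\mathbb E\bar z$. Together with (4), this gives

$$\frac{J_T}T\ge\Big(1-\frac1M\Big)^2\Big(\sum_{k=0}^K(1-r)^k-\frac12-\frac{2K^2}{\sqrt M}\Big)+S(r-r_0)-O(1/T).$$

Minimize over $r\in[0,1]$, and let $T$, $M$ and $K$ tend to infinity in that order. For an increasing sequence of continuous functions on a compact set, the minima converge to the minimum of the limit. By (5), this minimum is

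$$\min_r\big\{1/r-\tfrac12+S(r-r_0)\big\}\ge\alpha(\kappa_2)-\tfrac12+\kappa_2\bar c=\kappa_2\big(\tfrac12+\bar c\big).\qquad∎$$

### B. Maximum AoI

**Theorem 4.** *For maximum AoI, take suprema over arbitrary traffic and all networks with $N$ monitored links. Then $\sup J^{\rm post}/J^*$ and $\sup J^{\rm mech}/J^*$ are both $\Theta(\log N/\log\log N)$.*

*Proof.* **Upper bound.** Use the shadow policy with $\beta=\max\{2,\sqrt{\ln N}\}$ and $f=1/\beta$. This is allowed because $1/\alpha(\beta)>1-1/\beta$.

Fix the virtual run. Put $t_0=0$, and let $t_{j+1}$ be the first $t>t_j$ with $\max_i\hat A_i(t)\le t-t_j$. Let $G_j$ be the length of the epoch $[t_j,t_{j+1})\cap[0,T)$. Within this epoch $\max_i\hat A_i(t)>t-t_j$, so

$$\sum_{j\ge0}G_j^2\le2\sum_{t<T}\max_i\hat A_i(t).$$

By (1), each link $i$ has a slot $u$ in each completed epoch $j$ such that $\xi_u=1$ implies $A_i(t)\le t-t_j$ for all $t\ge t_{j+1}$. The probability that some link has $\xi_u=0$ at its slot in each of $k$ given epochs is at most $Nf^k$. Put $G_{-1}=1$ and $G_j=0$ for $j<-1$. For $t$ in epoch $j$, we obtain

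$$\mathbb E\max_iA_i(t)\le G_j+\sum_{k\ge0}\min\{1,Nf^k\}\,G_{j-k-1}.$$

Now $\sum_{j\ge0}G_jG_{j-k-1}\le2\sum_{j\ge0}G_j^2$ and $\sum_k\min\{1,Nf^k\}\le\log_\beta N+3$. Thus $H_T\le4(\log_\beta N+4)H_T(\pi)$. This factor and $\beta$ are both $O(\log N/\log\log N)$.

**Lower bound.** Fix $K\ge2$ and put $m=4K^3$. The links are the vectors in $\{1,\dots,m\}^K$. Divide time into rounds of $m$ slots. In slot $l$ of round $j$, the only non-null route consists of the vectors whose coordinate $j\bmod K$ equals $l$. It has unit delays. It costs $mK^2$ with probability $K^{-2}$ and is otherwise free. Sampling in every slot gives $J^*\le2m+m$.

For a mechanism, let $a_t$ be the probability, given the past, that a high-cost driver would sample in slot $t$. He must be paid at least $mK^2a_t$ in expectation. So must a zero-cost driver, who can imitate him. The slot is missed with conditional probability at least $K^{-2}(1-a_t)$.

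Let $\bar a_j$ be the average of $\mathbb Ea_t$ over round $j$. Sum the conditional miss probabilities up to and including the first miss of the round. The sum has expectation at most one, so

$$1\ge K^{-2}m\big(\Pr(\text{no miss in round }j)-\bar a_j\big).$$

Hence round $j$ has no miss with probability at most $1/(4K)+\bar a_j$.

Suppose that $K$ consecutive rounds each contain a miss. The vector of the missed positions is then a link that none of these rounds samples. So the maximum AoI is at least $(K-1)m$ throughout the last of them. With $\bar a$ the average of the $\bar a_j$, a union bound gives

$$J_T/T\ge mK^2\bar a+(K-1)m\big(\tfrac34-K\bar a\big)-o(1)\ge\tfrac34(K-1)m-o(1).$$

The ratio is at least $(K-1)/4$ with $N=(4K^3)^K$. Duplicating links covers the other values of $N$. ∎

## VI. Polynomial-Time Link Rewards

Algorithm 1 needs a planner, and it may price exponentially many routes. We now post one reward per link, so that a route earns the sum of its links' rewards. Throughout this section, traffic is i.i.d., delays are one, the metric is a weighted average, and the horizon $T$ is finite. Let $J_T^*$ be the planner's optimum.

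> **Algorithm 2 (link rewards).** Put $\beta=\kappa_3$ and $\bar X_0=0$. For independent trial drivers $j=1,\dots,k$:
> 1. Set $v_{j,i}=w_i/(\bar X_{j-1,i}+1/T)^2$, and draw $\theta_j$ as in Proposition 1.
> 2. Post the link rewards $p_j=\theta_jv_j$, and observe the indicator vector $X_j$ of the chosen route.
> 3. Let $\bar X_j$ be the mean of $X_1,\dots,X_j$.
>
> Then, in each of the $T$ slots, post an independent uniform choice from $p_1,\dots,p_k$.

The trials are Frank–Wolfe steps [16]. The analysis also uses the familiar factor-two comparison between random and periodic sampling, as in [3]. For hardness we use the following result of Feige, Lovász and Tetali [17].

**Fact.** *For all constants $K,\delta>0$, given a set system and an integer $m$, it is NP-hard to distinguish the following cases.*

- *Yes: some $m$ sets cover all the elements.*
- *No: for every $n\le Km$, any $n$ sets leave uncovered at least a fraction $(1-1/m)^n-\delta$ of the elements.*

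**Theorem 5.** *Fix $\varepsilon>0$.*

*(a) With $k=\mathrm{poly}(T/\varepsilon)$ trials, independently of the network, Algorithm 2 has expected cost at most $(\kappa_3+\varepsilon)J_T^*$ over the $T$ slots. The trials are not charged. If types can be sampled and best responses computed in polynomial time, the trials can be simulated, and the running time is polynomial in $T$, $1/\varepsilon$ and the input size.*

*(b) Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized posted policy running in time polynomial in $T$ and the input size guarantees $(\kappa_3-\varepsilon)J_T^*$. This holds even with explicitly listed routes and scalar costs.*

*Proof.* (a) Write $\alpha=\alpha(\kappa_3)$, so that $\beta=2\alpha$. Put $G(y)=\sum_iw_i/(y_i+1/T)$.

Fix a planner, and let $(c,Q)$ be the type and route in a uniformly chosen slot. Put $y^*_i=\Pr(i\in Q)$ and $C=\mathbb E\,c(Q)$. By (3) and Jensen's inequality,

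$$J_T(\pi)/T\ge\tfrac12G(y^*)+\tfrac12+C.\tag{7}$$

Suppose a link is sampled independently with probability $y_i$ in each slot. Its mean age is nondecreasing and obeys $a_{t+1}=1+(1-y_i)a_t$. Thus

$$(y_i+1/T)\sum_{t<T}a_t\le y_i\sum_{t<T}a_t+a_T=T+1.$$

So independent sampling with marginals $y$ has $H_T/T\le G(y)+1$.

Note that $v_j=-\nabla G(\bar X_{j-1})$ and $\partial_i^2G\le2w_iT^3$. Taylor's theorem gives

$$jG(\bar X_j)-(j-1)G(\bar X_{j-1})+p_j\cdot X_j\le G(\bar X_{j-1})+v_j\cdot\bar X_{j-1}-(1-\theta_j)\,v_j\cdot X_j+\frac{T^3}j.$$

By Proposition 1, the conditional mean of $(1-\theta_j)v_j\cdot X_j$ is at least $v_j\cdot y^*/\alpha-\beta C$. By convexity of $G$, the right side then has conditional mean at most $G(y^*/\alpha)+\beta C+T^3/j$. Summing over $j$ and using $G(y^*/\alpha)\le\alpha G(y^*)$,

$$\mathbb E\Big[G(\bar X_k)+\frac1k\sum_jp_j\cdot X_j\Big]\le\alpha G(y^*)+\beta C+\frac{T^3(1+\ln k)}k.$$

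The final policy has marginals $\bar y=\frac1k\sum_j\mathbb E[X_j\mid p_j]$. Its expected payment per slot equals the expected mean trial payment. The vector $\bar X_k-\bar y$ is an average of martingale differences with entries in $[-1,1]$, and $|\partial_iG|\le w_iT^2$. Hence $\mathbb E|G(\bar y)-G(\bar X_k)|\le T^2/\sqrt k$.

For polynomially large $k$, the expected cost per slot is therefore at most $\alpha G(y^*)+1+\beta C+\varepsilon$. By (7), this is at most $\kappa_3J_T(\pi)/T+\varepsilon$. Finally, $J_T^*\ge T$.

(b) Apply the Fact with a large integer $K$ and $\delta=K^{-2}$. We may assume $m\ge K$, since otherwise exhaustive search takes polynomial time. Let the elements be equally weighted links and the sets be routes. Put $T=K^2m$. In each slot let a hard driver arrive, with the parameters of (5) for $\beta=\kappa_3$ and $L=m$.

For a given policy, let $r$ be the expected fraction of slots with a sample. Put

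$$\Gamma=H_T/T+S(r-r_0).$$

By (4), $\Gamma\le J_T/T$. In the Yes case, cycling through a cover gives $J_T^*/T\le(m+1)/2+\bar c$. The assumed policy then has

$$\Gamma\le(\kappa_3-\varepsilon)\big((m+1)/2+\bar c\big).$$

In the No case, let $n_{t,k}$ count the samples in the $k$ slots before $t$. For $t\ge Km$,

$$g(A(t))\ge\sum_{0\le k<Km}\big((1-1/m)^{n_{t,k}}-\delta\big).$$

The average of $\mathbb En_{t,k}$ over $Km\le t<T$ is at most $kr/(1-1/K)$. Put $\lambda=(1-1/K)^{-2}$. Jensen's inequality, $m\ge K$ and $1-e^{-z}\ge z/(1+z)$ give

$$\frac{H_T}T\ge\Big(1-\frac1K\Big)m\int_0^Ke^{-\lambda ru}du-\frac mK\ge\frac{(1-1/K)^3\,m}{r+1/K}-\frac mK.$$

Applying (5) at $r+1/K$ yields $\Gamma\ge\kappa_3(m/2+\bar c)-O(m/K)$.

For large $K$, the two cases differ by at least $\varepsilon m/4$. The quantity $\Gamma$ is the mean of a polynomially bounded statistic of one run, and the drivers can be simulated to exponential precision. Polynomially many runs therefore distinguish the cases with high probability. ∎

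**Remark.** Best responses are easy to compute when the routes are listed, or when detour costs add along the links of an acyclic network. Finite precision is enough for $\theta_j$, because $(1-\theta)v_j(P_\theta)$ has total variation at most $2T^2$ in $\theta$. Part (a) also holds against a planner who foresees all future drivers, since neither (7) nor Proposition 1 uses causality.

## VII. Conclusion

We have determined what private costs add to the price of fresh information on general road networks. One curve $\alpha(\beta)$ describes how reliably posted prices can copy a planner at a given budget. For weighted average AoI, it yields the exact factors $\kappa_1$ for i.i.d. traffic and $\kappa_2$ for arbitrary traffic. It also yields the threshold $\kappa_3$ for efficient policies in the setting of Section VI. For maximum AoI, the loss is below 40% under i.i.d. traffic, but it is unbounded under arbitrary traffic.

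Several questions remain. The exact i.i.d. constant for maximum AoI lies between $1.37$ and $\kappa_1$, and we have not determined it. We also do not know the exact factor for Markov arrivals on small networks. Finally, drivers who return or wait strategically would need a different analysis.
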